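# Roots of real Gaussian generalized polynomials: a short derivation of the average density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mezincescu, Bessis, Fournier, Mantica and Aaron found the average densities of the complex and of the real roots of $P=\phi+\sum_{k=1}^n c_kf_k$. Here $\phi,f_k$ are holomorphic and real on the real axis, and the $c_k$ are independent standard real Gaussian variables. We prove both formulas by a single change of variables, at every point where the value of $P$ has a nondegenerate law (in the plane or on the line, respectively). After a rotation of the coefficients adapted to the point, the equation $P=0$ is solved for one or two of them and the density is read off. Neither the Kac–Rice theorem nor the joint density of $P$ and $P'$ is used. For monic algebraic polynomials whose coefficients have dispersion $(n\lambda)^{-1/2}$ we then deduce the universal large $n$ density. Our bound on the additive error is uniform in $\lambda$ and in the domain $\xi\coth\frac\xi2\ll n|\sin\arg z|$, where $\xi=2n\ln|z|$.

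## I. Introduction

Consider the monic polynomial

$$z^n+\delta\,(c_1z^{n-1}+\dots+c_n),\tag{1.1}$$

where $c_1,\dots,c_n$ are independent standard real Gaussian variables. Its average density of roots has two components, a singular one carried by the real axis and a regular one spread over the plane. The study of real roots by exact formulas goes back to Kac [1] and Rice [2]. Edelman and Kostlan [3] gave a geometric treatment which includes noncentered coefficients. For centered coefficients, the complex roots were treated by Shepp and Vanderbei [4,5] through the argument principle, by Prosen [6], and by Macdonald [7] and Feldheim [8] through the average of $\ln|P|$.

Mezincescu, Bessis, Fournier, Mantica and Aaron [9] obtained both components for the *generalized polynomials*

$$P(z)=\phi(z)+\sum_{k=1}^n c_kf_k(z)=\phi(z)+c\cdot f(z).\tag{1.2}$$

The functions $\phi,f_1,\dots,f_n$ are holomorphic in a domain symmetric about the real axis, real on that axis, and linearly independent. The homogeneous case $\phi\equiv0$, $n\ge2$, is also allowed. Any other nondegenerate Gaussian law for $c$ reduces to the standard one by a change of $\phi$ and $f$.

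Let $\nu(U)$ be the expected number of roots in a Borel set $U$, counted with multiplicity. We regard $P(z)$ as a vector of $\mathbb R^d$, with $d=2$ off the real axis and $d=1$ on it. A point is *nondegenerate* if the $d\times d$ covariance matrix $M$ of this vector is invertible. The coefficient vectors for which such a point is a root form an affine subspace $L\subset\mathbb R^n$ of codimension $d$. Let $a$ be the point of $L$ nearest to the origin, let $\Pi$ be the orthogonal projection onto $L-a$, and put

$$m=\phi'+a\cdot f',\qquad b=|\Pi f'|.\tag{1.3}$$

The main result of [9] can be stated as follows. *On the set of nondegenerate nonreal points, $\nu$ has the density*

$$\mathcal D=\frac{e^{-|a|^2/2}}{2\pi\sqrt{\det M}}\,\bigl(|m|^2+b^2\bigr)\tag{1.4}$$

*with respect to area. On the set of nondegenerate real points it has the density*

$$\mathcal D_0=\frac{e^{-|a|^2/2}}{\sqrt{2\pi M}}\;\mathbb E\,|m+bG|\tag{1.5}$$

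*with respect to length, where $G$ is a standard normal variable.* At degenerate points the formulas have vanishing denominators.

The derivation in [9] integrates the joint density of $P$ and $P'$, using a block factorization of their $4\times4$ covariance matrix. The real roots come from a separate, formal expansion of a product of delta functions. The shortest rigorous route that we know of combines the Kac–Rice theorem [10–12] with Gaussian regression. Its main cost is that theorem. A change of variables counts the solutions of $P=w$ only for almost every $w$, and more work is needed to reach $w=0$. In [11], for instance, this takes a lemma excluding multiple roots, a continuity statement for the number of roots, and a truncation argument.

The proof below needs none of these steps. Its closest antecedent is the work of Götze, Koleda and Zaporozhets [13] on algebraic polynomials with general coefficient densities. They solve $P=0$ for the lowest coefficients and change variables, which gives the density as a multiple integral over the other coefficients. We borrow the idea of solving for coefficients, which is related to the coarea arguments in [14,15]. Our modification is to choose the unknowns afresh at each point, by a rotation of $c$. This orthogonal splitting is the geometric form of Gaussian regression. When it is made *before* the roots are counted, the same step both justifies the count and evaluates the multiple integral.

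Section II fixes the notations. In Section III we prove (1.4) and (1.5) together; the argument is complete at the end of III B. We then recover the limiting behaviors of the density and describe the degenerate points.

In Section IV we return to (1.1) with $\delta^{-2}=n\lambda$, the value $\lambda=0$ standing for the homogeneous polynomial. Put

$$z=e^{\xi/2n+i\theta},\qquad \tau=\frac{\xi\coth(\xi/2)}{2n|\sin\theta|}.\tag{1.6}$$

We show that *there is an absolute constant $\tau_0>0$ such that, for all $\lambda\ge0$ and $\tau\le\tau_0$,*

$$\frac{\mathcal D(z)}{n^2}=-\frac1\pi\frac{d}{d\xi}\left\{\left(\frac1\xi-\frac1{e^\xi-1}\right)\exp\left[-\frac{\lambda\xi}{1-e^{-\xi}}\right]\right\}+O(\tau),\tag{1.7}$$

*with an absolute implied constant.* Letting $n\to\infty$ at fixed $\lambda$, $\xi$ and $\theta$, with $\sin\theta\ne0$, gives the universal limit of [9]. The geometric sums needed are evaluated in the Appendix.

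## II. A word on notations

For $p,p'\in\mathbb C^n$ we write $p\cdot p'=\sum p_kp'_k$, without conjugation, and $|p|^2=p\cdot\bar p$. Real matrices act on complex vectors by linearity. When $d=2$, the numbers $P$ and $\phi$ are identified with columns in $\mathbb R^2$.

Let $A$ be the $d\times n$ matrix with rows $\operatorname{Re}f$, $\operatorname{Im}f$ if $d=2$, and with the single row $f$ if $d=1$. Then $P=\phi+Ac$ and $M=AA^T$. At a nondegenerate point,

$$a=-A^TM^{-1}\phi,\qquad |a|^2=\phi^TM^{-1}\phi,\qquad \Pi=1-A^TM^{-1}A.\tag{2.1}$$

Off the real axis, $M$, $m$ and $b^2$ are therefore the quantities written $(f,f)$, $\dot\phi_\perp$ and $\operatorname{Tr}(\dot f,\dot f)_\perp$ in [9].

We quote one result, the change of variables formula for maps that need not be injective [16, Sec. 3.3]. If $V\subset\mathbb R^d$ is open, $T:V\to\mathbb R^d$ is of class $C^1$, $U\subset V$ is a Borel set and $\gamma\ge0$ is a Borel function, then

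$$\int_{\mathbb R^d}\#\{t\in U:T(t)=u\}\,\gamma(u)\,du=\int_U\gamma(T(t))\,|\det\partial T(t)|\,dt.\tag{2.2}$$

Here $\partial T$ is the Jacobian matrix. We use only $d=1,2$, and $\gamma$ will be the standard Gaussian density.

## III. Average density of roots for Gaussian generalized polynomials

### A. Solving for the coefficients

Let $t$ stand for $z$ if $d=2$ and for the real variable $x$ if $d=1$. Fix a nondegenerate point $t_0$. Choose an orthonormal basis of $\mathbb R^n$ whose first $d$ vectors span the rows of $A(t_0)$, and let $(u,v)\in\mathbb R^d\times\mathbb R^{n-d}$ be the coordinates of $c$ in this basis. Then $u$ and $v$ are independent standard Gaussian vectors, and

$$P(t)=\phi(t)+B(t)u+C(t)v,\qquad C(t_0)=0,\qquad B(t_0)B(t_0)^T=M(t_0).\tag{3.1}$$

The square matrix $B$ is invertible on a neighborhood $V$ of $t_0$. There

$$P(t)=B(t)\,[\,u-T_v(t)\,],\qquad T_v=-B^{-1}(\phi+Cv),\tag{3.2}$$

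so $t$ is a root exactly when $T_v(t)=u$. Differentiating (3.2) at a root gives $\partial P=-B\,\partial T_v$. Also $|\det\partial P|=|P'|^d$, by the Cauchy–Riemann equations when $d=2$. Hence

$$|\det\partial T_v(t)|=\frac{|P'(t)|^d}{|\det B(t)|},\qquad\text{where $P$ has the coefficients }(T_v(t),v).\tag{3.3}$$

For fixed $v$, the left side of (2.2) with $T=T_v$ is the average over $u$ of the number of distinct roots in $U$. Taking $U=\{\det\partial T_v=0\}$ and using (3.3), we see that almost surely all roots in $V$ are simple. Taking any Borel set $U\subset V$ and averaging over $v$, we get

$$\nu(U)=\int_U\rho(t)\,dt,\qquad \rho(t)=\mathbb E\bigl\{\gamma(T_v(t))\,|\det\partial T_v(t)|\bigr\}.\tag{3.4}$$

The expression in braces is continuous in $t$ and is $O(1+|v|^d)$ locally uniformly, so $\rho$ is continuous. A measure has at most one continuous density. Thus $\rho$ does not depend on the choices made, and it suffices to evaluate it at $t=t_0$.

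At that point $T_v=-B^{-1}\phi$ does not depend on $v$. The vector with coordinates $(T_v(t_0),0)$ lies both in $L$ and in the span of the rows of $A(t_0)$, so it is $a$. The vector with coordinates $(0,v)$ is $\Pi c$. Consequently the factor $\gamma$ in (3.4) is the constant $(2\pi)^{-d/2}e^{-|a|^2/2}$, and in (3.3) we have $P'=\phi'+(a+\Pi c)\cdot f'$. At every nondegenerate point, therefore,

$$\rho=\frac{e^{-|a|^2/2}}{\sqrt{(2\pi)^d\det M}}\;\mathbb E\,\bigl|\,m+c\cdot\Pi f'\,\bigr|^d.\tag{3.5}$$

### B. Average densities of complex and real roots

The variable $c\cdot\Pi f'$ is centered, and its squared modulus has mean $b^2$. For $d=2$ the expectation in (3.5) is thus $|m|^2+b^2$. This proves (1.4), which is Eq. (3.16) of [9].

For $d=1$ the same variable is real and has the law of $bG$. This proves (1.5).

To put (1.5) in the form given in [9], let $\Lambda$ be the Gram matrix of $f(x)$ and $f'(x)$. Then

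$$M=|f|^2,\qquad m=\phi'-\phi\,\frac{f\cdot f'}{|f|^2},\qquad b=\frac{\sqrt{\det\Lambda}}{|f|}.$$

Direct integration gives $\mathbb E|w+G|=\sqrt{2/\pi}\,H(w)$, with $H(w)=e^{-w^2/2}+w\int_0^we^{-s^2/2}ds$. When $b>0$ we obtain

$$\mathcal D_0=\frac{\sqrt{\det\Lambda}}{\pi|f|^2}\,H\!\left(\frac{|m|}{b}\right)\exp\left(-\frac{\phi^2}{2|f|^2}\right),\tag{3.6}$$

which is Eq. (3.22) of [9].

### C. Behavior near the real axis

Let $z=x+iy$, with $\det\Lambda(x)>0$ and $y\ne0$ small. The subspace $L$ is given by $\operatorname{Re}P(z)=0$ and $y^{-1}\operatorname{Im}P(z)=0$. The coefficients of these equations differ by $O(y^2)$ from those of $P(x)=0$ and $P'(x)=0$. Let $a_0$ and $\Pi_0$ be the nearest point and the projection for the latter pair. Then

$$a=a_0+O(y^2),\qquad \Pi=\Pi_0+O(y^2),\qquad \det M=y^2\,[\det\Lambda+O(y^2)].$$

For $c\in L$ we have $P'(z)=P'(z)-y^{-1}\operatorname{Im}P(z)$. By Taylor's formula, the real part of this is $O(y^2)$ and the imaginary part is $yP''(x)+O(y^3)$, with constants $O(1+|c|)$. Substitution in (3.5) yields

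$$\mathcal D=|y|\,\frac{e^{-|a_0|^2/2}}{2\pi\sqrt{\det\Lambda}}\Bigl[(\phi''+a_0\cdot f'')^2+|\Pi_0f''|^2\Bigr]+O(|y|^3).\tag{3.7}$$

All functions on the right are taken at $x$, and $|a_0|^2=(\phi,\phi')\Lambda^{-1}(\phi,\phi')^T$. This is the linear vanishing found in [9].

### D. Strong and weak disorder

Replacing $\phi$ by $\Gamma\phi$ multiplies $a$ and $m$ by $\Gamma$ and leaves $M$ and $b$ unchanged. So (1.4) tends to the homogeneous density as $\Gamma\to0$. As $\Gamma\to\infty$ it decays exponentially wherever $\phi\ne0$.

If $\phi(z)\sim\kappa(z-z_0)^k$, $k\ge1$, at a nondegenerate nonreal point $z_0$, then (1.4) gives

$$\lim_{\Gamma\to\infty}\Gamma^{-2/k}\,\mathcal D(z_0+\Gamma^{-1/k}\zeta)=|k\kappa\zeta^{k-1}|^2\,p(\kappa\zeta^k),\tag{3.8}$$

where $p$ is the centered Gaussian density with covariance $M(z_0)$.

### E. Degenerate points

These points are set aside in [9] as nongeneric. They can be described completely.

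The zeros of the vector $f$ are isolated. Such a point is always a root if $\phi$ vanishes there, and never otherwise. This accounts for the degenerate real points.

Near a nonreal point with $f\ne0$ we may divide $P$ by a nonvanishing $f_k$ and suppose $f_1\equiv1$. Each individual point is then a root with probability zero. A point is degenerate when all the $f_k$ are real there, and it can then be a root only if $\phi$ is real as well. One of $\phi,f_2,\dots,f_n$ is not constant. Away from its countably many critical points, take it as a local coordinate $\zeta$. The points in question lie on the real $\zeta$ axis. On an interval of that axis the functions $\operatorname{Im}\phi$ and $\operatorname{Im}f_k$ are real analytic, so their common zeros either are isolated or fill the interval.

Thus (1.4) and (1.5) give all of $\nu$, with two possible exceptions:

- fixed roots at the common zeros of $\phi,f_1,\dots,f_n$;
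- roots on nonreal arcs along which these functions are real up to a common factor.

On such an arc (1.5) applies to $P/f_1$ in the coordinate $\zeta$. An example is the imaginary axis for cosine sums [5]. For (1.1) with $n\ge2$ every point is nondegenerate, because multiples of $1$ and $z$ are among the $f_k$.

## IV. Large degree limit for monic algebraic polynomials

Put $\Gamma=\sqrt{n\lambda}$. After division by $\delta z^n$, the nonzero roots of (1.1) are those of

$$\Gamma+\sum_{k=1}^nc_kz^{-k}.$$

We therefore apply (1.4) with $\phi=\Gamma$ and $f_k=z^{-k}$. From now on $r=|z|$, the parameter $\tau$ of (1.6) is small, and all implied constants are absolute. Functions of $\xi$ are extended to $\xi=0$ by continuity.

Let $S=|f|^2=\sum r^{-2k}$, and let $\mu$ and $\sigma^2$ be the mean and the variance of $k$ for the weights $r^{-2k}/S$. The vector $g=zf'+\mu f$ has components $(\mu-k)z^{-k}$, so

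$$\bar f\cdot g=0,\qquad |g|^2=S\sigma^2.$$

Since $\Pi f=0$ and $a\cdot f=-\Gamma$, formula (1.4) reads

$$r^2\mathcal D=\frac{e^{-|a|^2/2}}{2\pi\sqrt{\det M}}\Bigl(|\mu\Gamma+a\cdot g|^2+|\Pi g|^2\Bigr).\tag{4.1}$$

Introduce the functions

$$q(\xi)=\frac{\xi}{1-e^{-\xi}},\qquad h(\xi)=\frac{q'(\xi)}{q(\xi)}=\frac1\xi-\frac1{e^\xi-1}.$$

The Appendix shows that

$$S=\frac nq\,[1+O(\tau)],\qquad \mu=nh\,[1+O(\tau)],\qquad \sigma^2=-n^2h'\,[1+O(\tau)],\qquad \sigma=O(\mu),\tag{4.2}$$

and that the two oscillating sums are small:

$$f\cdot f=O(\tau S),\qquad f\cdot g=O(\tau S\sigma).\tag{4.3}$$

The quadratic form of $M$ in the direction $e^{i\alpha}$ is

$$|\operatorname{Re}(e^{-i\alpha}f)|^2=\tfrac12\bigl[S+\operatorname{Re}(e^{-2i\alpha}f\cdot f)\bigr].$$

Hence $M=\frac S2[1+O(\tau)]$ and, by (2.1), $|a|^2=\frac{2\Gamma^2}S[1+O(\tau)]$.

Because $\bar f\cdot g=0$, we have $|Ag|=|f\cdot g|/\sqrt2$. By (2.1) and (4.3), it follows that $|(1-\Pi)g|=O(\tau\sqrt S\sigma)$. As $\Pi a=0$, we conclude that

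$$|\Pi g|^2=S\sigma^2[1+O(\tau^2)],\qquad a\cdot g=a\cdot(1-\Pi)g=O(\tau\Gamma\sigma)=O(\tau\Gamma\mu).$$

Inserting these estimates and (4.2) into (4.1), we find

$$\frac{\mathcal D}{n^2}=\frac{1+O(\tau)}\pi\,\bigl(\lambda qh^2-h'\bigr)\,e^{-|a|^2/2},\qquad \frac{|a|^2}2=\lambda q\,[1+O(\tau)].\tag{4.4}$$

Here we used $r^2=1+O(\tau)$ and the fact that $\lambda qh^2$ and $-h'$ are both nonnegative. Since $q'=qh$, the leading term is

$$F_\lambda(\xi)=\frac1\pi\bigl(\lambda qh^2-h'\bigr)e^{-\lambda q}=-\frac1\pi\bigl(he^{-\lambda q}\bigr)'.\tag{4.5}$$

The functions $h$ and $h'$ are bounded. So (4.4) and (4.5) differ by $O\bigl(\tau(1+\lambda q)^2e^{-\lambda q/2}\bigr)$, which is $O(\tau)$. This proves (1.7).

By (4.4), the ratio $\mathcal D/(n^2F_\lambda)$ also tends to 1 whenever $\tau(1+\lambda q)\to0$. For the ratio, $\tau\to0$ alone is not enough. Indeed, at $\theta=\pi/2$ and $\xi>0$,

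$$|a|^2\ge\frac{\Gamma^2}{|\operatorname{Re}f|^2}\ge n\lambda\,(r^4-1)\ge2\lambda\left(\xi+\frac{\xi^2}n\right).$$

For fixed $\lambda>0$ and $\xi=n^{2/3}$ we have $\tau\to0$ and $q=\xi+o(1)$, so the ratio tends to 0.

Finally, fix $\lambda\ge0$ and consider $\nu/n$ in the coordinates $(\xi,\theta)\in\mathbb R\times(-\pi,\pi]$. Its mass is at most 1. On compact sets where $\sin\theta\neq0$, its density $r^2\mathcal D/2n^2$ converges uniformly to $F_\lambda/2$. This limit has mass exactly 1, because $he^{-\lambda q}$ decreases from 1 to 0. No mass is therefore left for the real axis or for infinity. For every fixed real $s$, the expected fraction of roots outside the circle of radius $e^{s/2n}$ satisfies

$$\lim_{n\to\infty}\frac1n\,\nu\bigl\{|z|>e^{s/2n}\bigr\}=h(s)\,e^{-\lambda q(s)}.\tag{4.6}$$

This is the counting law of [9], and for $\lambda=0$ that of [4].

## Appendix: Geometric sums in the algebraic case

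We write $X\asymp Y$ if $X/Y$ lies between two positive absolute constants. Let $\epsilon=(1+|\xi|)/n$. Since $\xi\coth(\xi/2)\asymp1+|\xi|$, we have $\tau\asymp\epsilon/|\sin\theta|$, and in particular $\epsilon=O(\tau)$.

The function $-h'=\xi^{-2}-[2\sinh(\xi/2)]^{-2}$ is continuous, positive and asymptotic to $\xi^{-2}$ at infinity. Together with $h(\xi)=-\int_\xi^\infty h'$ and $h(-\infty)=1$, this gives

$$-n^2h'(\xi)\asymp\epsilon^{-2},\qquad \frac1{nh(\xi)}=O(\epsilon),\qquad 0<h<1.\tag{A1}$$

Summing $S=\sum_{k=1}^ne^{-k\xi/n}$, and using $\mu=-n(\ln S)'$ and $\sigma^2=n^2(\ln S)''$, we obtain

$$S=n\,\frac{q(-\xi/n)}{q(\xi)},\qquad \mu=nh(\xi)+h(-\xi/n),\qquad \sigma^2=-n^2h'(\xi)+h'(-\xi/n).\tag{A2}$$

Here $q(-\xi/n)=1+O(\epsilon)$, and the last terms of $\mu$ and $\sigma^2$ are bounded. With (A1) this proves (4.2) and shows that $\sigma\asymp1/\epsilon$.

For the oscillating sums, note that

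$$|z^2-1|\ge r\,|\operatorname{Im}(z-z^{-1})|=(r^2+1)|\sin\theta|.$$

The first sum is bounded much as in [9]. From $(z^2-1)\,f\cdot f=1-z^{-2n}$ and $(r^2-1)S=1-e^{-\xi}$ we get

$$\frac{|f\cdot f|}S\le\frac{\coth(\xi/2)\,\tanh(\xi/2n)}{|\sin\theta|}\le\tau.\tag{A3}$$

For the second, a shift of the summation index gives

$$(z^2-1)\sum_{k=1}^n(\mu-k)z^{-2k}=\mu+(n-\mu)z^{-2n}-\sum_{k=0}^{n-1}z^{-2k}.\tag{A4}$$

At $z=r$ the left side vanishes by the definition of $\mu$, so $\mu+(n-\mu)r^{-2n}=r^2S$. Since $0\le\mu\le n$, the right side of (A4) has modulus at most $2r^2S$ on the whole circle $|z|=r$. Therefore

$$|f\cdot g|\le\frac{2S}{|\sin\theta|}=O(\tau S\sigma),\tag{A5}$$

which completes the proof of (4.3).
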